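# Stability and Convergence of the Robust Adaptive Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust adaptive Metropolis algorithm (RAM) tunes the covariance of a random-walk proposal by rank-one updates driven by acceptance probabilities. In dimension two and higher, its validity has been established only when the eigenvalues of this covariance are assumed, or forced, to stay away from zero and infinity. We remove this condition for Gaussian proposals and smooth potentials that are strongly convex at large scales. In every dimension, from every starting point and for every target acceptance rate, the unmodified algorithm is stable and satisfies a strong law of large numbers. With the usual step sizes, it stabilizes in a time polynomial in the dimension, the initial potential and the logarithm of the initial ill-conditioning. We also show that the adaptation has exactly one equilibrium for every log-concave target, and that the covariance converges to it under our assumptions. The proof uses a Fourier representation of acceptance rates that remains valid before the chain has mixed.

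## 1. Introduction

Random-walk Metropolis needs only evaluations of an unnormalized density, which makes it a standard sampler when gradients are unavailable. Its efficiency depends on how well the proposal covariance matches the geometry of the target, and this geometry is rarely known in advance.

**Learning a proposal while sampling.** Adaptive samplers learn the proposal from their own trajectory. The adaptive Metropolis algorithm of Haario et al. (2001) uses the empirical covariance of past states. Adaptive scaling methods tune a single scalar to reach a prescribed acceptance rate $\alpha_*$, often $0.234$ (Roberts et al., 1997).

**Directional acceptance rates.** RAM (Vihola, 2012) learns scale and shape together from acceptance probabilities. After proposing an increment $Z_{n+1}\sim\mathcal N(0,\Sigma_n)$ with acceptance probability $\alpha_{n+1}$, it sets

$$
\Sigma_{n+1}=\Sigma_n+\eta_{n+1}(\alpha_{n+1}-\alpha_*)\frac{Z_{n+1}Z_{n+1}^\top}{Z_{n+1}^\top\Sigma_n^{-1}Z_{n+1}},\tag{1}
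$$

where $(\eta_n)$ are step sizes. The proposal is stretched along directions that are accepted easily and contracted along the others.

**The stability problem.** Nothing in (1) explicitly bounds the eigenvalues of $\Sigma_n$. The usual analysis of an adaptive sampler averages the update under the target, which requires the chain to mix. Mixing estimates in turn require eigenvalue bounds. The problem is to prove that RAM produces these bounds by itself.

**Related works.** Vihola (2012) proved a strong law for RAM conditionally on stability and identified its equilibrium for elliptically symmetric targets. Laitinen and Vihola (2024, Example 13 and Corollary 17) note that its eigenvalues may in principle become arbitrarily small or large, and prove a strong law for a constrained version. General convergence theorems rely on reprojections, containment or boundedness hypotheses (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Chotard, 2026).

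Unconstrained stability is known for the adaptation of one scalar with $\alpha_*<1/2$ (Vihola, 2011a); see also Andrieu et al. (2015). Vihola (2011b) studies collapse for the different, empirical-covariance recursion. Hird et al. (2026) give non-asymptotic bounds for preconditioners learned in a separate first stage, at a cost that depends polynomially on the original conditioning. For an ensemble Langevin diffusion, Tan and Chen (2026) exclude degeneracy with a Lyapunov function that combines inverse covariance and energy.

**Contributions.** We prove that unconstrained RAM is stable in every dimension and for every $\alpha_*\in(0,1)$, on a class of smooth targets that includes multimodal ones (Theorem 1). To our knowledge, this is the first such result beyond dimension one, even for a Gaussian target. It yields a strong law (Theorem 2) and, for strongly log-concave targets, a polynomial sampling guarantee (Corollary 1).

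We also identify the limit. The mean field of RAM is a rescaled gradient for every target (Proposition 1), and it has a unique zero for every log-concave target, with no symmetry assumption (Proposition 2).

**Structure.** Section 2 sets up the algorithm and Section 3 studies its equilibria. Section 4 states the main results and the three steps of their proof. Section 5 discusses limitations. The appendices contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $\|f\|$ for the norm of $L^2(\pi)$. For a positive definite $\Sigma$, let $S=\Sigma^{1/2}$, let $\lambda_1,\dots,\lambda_d$ be its eigenvalues, and let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Throughout, $U\sim\mathcal N(0,I_d)$ and $\theta=U/|U|$. Positive constants $c,C$ depend only on the parameters $M,\alpha_*,\gamma$ introduced below, and never on $d$. A constant $C_T$ may also depend on $T$.

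## 2. Background on the Robust Adaptive Metropolis Algorithm

**The algorithm.** Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, and put

$$
\Delta(x,z)=V(x+z)-V(x),\qquad \alpha(x,z)=\min\{1,e^{-\Delta(x,z)}\}.
$$

Fix $\alpha_*\in(0,1)$, $\gamma\in(0,1]$ and $\bar\eta>0$. Let

$$
\eta_n=\min\{1,\bar\eta\,n^{-\gamma}\},\qquad t_n=\eta_1+\dots+\eta_n .
$$

The usual choice is $\gamma=2/3$ with $\bar\eta\in\{1,d\}$. Start from any $X_0\in\mathbb R^d$ and $\Sigma_0\succ0$. Given the past $\mathcal F_n$, draw $Z_{n+1}\sim\mathcal N(0,\Sigma_n)$ and let $\alpha_{n+1}=\alpha(X_n,Z_{n+1})$. Set $X_{n+1}=X_n+Z_{n+1}$ with probability $\alpha_{n+1}$ and $X_{n+1}=X_n$ otherwise. Then apply (1). Since $zz^\top\preceq(z^\top\Sigma^{-1}z)\Sigma$,

$$
(1-\alpha_*\eta_{n+1})\Sigma_n\preceq\Sigma_{n+1}\preceq(1+\eta_{n+1})\Sigma_n .\tag{2}
$$

**Affine equivariance and the class of targets.** RAM commutes with invertible affine changes of variables. We may therefore analyze it in the most favorable affine coordinates, which the algorithm does not need to know. All statements refer to coordinates in which the following holds.

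**Assumption A.** *For some $M\ge1$, the gradient of $V$ is $M$-Lipschitz and, for all $x,y\in\mathbb R^d$ and $t\in[0,1]$,*

$$
V((1-t)x+ty)\le(1-t)V(x)+tV(y)-\frac{t(1-t)}{M}|x-y|^2+M .\tag{3}
$$

Such a potential grows quadratically, and we normalize $\min V=0$. Every Gaussian target satisfies Assumption A with $M=2$, however ill-conditioned it is. The assumption also covers Gaussian mixtures with a common covariance, and all potentials with bounded Hessian that are strongly convex outside a ball.

**Frozen kernels.** Let $P_\Sigma$ be the $\pi$-reversible Metropolis kernel with fixed covariance $\Sigma$, and let $p_\Sigma(x)=\mathbb E\,\alpha(x,SU)$. Smoothness gives $\Delta(x,z)+\Delta(x,-z)\le M|z|^2$. Hence, using Jensen's inequality for the second bound,

$$
\alpha(x,z)+\alpha(x,-z)\ge e^{-M|z|^2/2},\qquad p_\Sigma(x)\ge\tfrac12e^{-M\operatorname{tr}\Sigma/2}.\tag{4}
$$

For $f\in L^2(\pi)$, define

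$$
\begin{aligned}
a_f(z)&=\int f(x)f(x+z)\min\{\pi(x),\pi(x+z)\}\,dx,\\
e_f(z)&=\frac12\int (f(x+z)-f(x))^2\min\{\pi(x),\pi(x+z)\}\,dx .
\end{aligned}
$$

The Dirichlet form of $P_\Sigma$ is $\mathcal E_\Sigma(f)=\langle f,(I-P_\Sigma)f\rangle=\mathbb E\,e_f(SU)$. A change of variables gives

$$
\bar a_f(z):=a_f(z)+e_f(z)=\int\frac{\alpha(x,z)+\alpha(x,-z)}2\,f(x)^2\,\pi(dx).\tag{5}
$$

**Positivity.** The function $a_f$ is the integral over $t>0$ of the autocorrelations of $f\mathbf 1_{\{\pi>t\}}\in L^2(dx)$. By Plancherel's theorem, if $\|f\|=1$ there is a probability measure $\mu=\mu_{f,\Sigma}$ such that

$$
a_f(Su)=\int\cos(\zeta^\top u)\,\mu(d\zeta),\qquad u\in\mathbb R^d.\tag{6}
$$

In particular, $\langle f,P_\Sigma f\rangle\ge\mathbb E\,a_f(SU)=\int e^{-|\zeta|^2/2}d\mu\ge0$. This level-set argument for the positivity of $P_\Sigma$ appears in Baxendale (2005).

**The mean field.** Write $a(z)=\int\min\{\pi(x),\pi(x+z)\}dx$, and set

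$$
H_\Sigma(x)=\mathbb E\big[(\alpha(x,SU)-\alpha_*)\theta\theta^\top\big],\qquad
h(\Sigma)=\int H_\Sigma\,d\pi=\mathbb E\big[(a(SU)-\alpha_*)\theta\theta^\top\big].\tag{7}
$$

An *equilibrium* is a matrix $\Sigma\succ0$ with $h(\Sigma)=0$. Taking the trace shows that, at an equilibrium, the stationary acceptance rate $\mathcal A(\Sigma)=\mathbb E\,a(SU)$ equals $\alpha_*$.

## 3. Preliminary Analysis: Equilibria of the Mean Field

This section does not use Assumption A.

**A potential for RAM.** Define

$$
\Gamma(\Sigma)=\int_0^1s^{d/2-1}\mathcal A(s\Sigma)\,ds,\qquad
\Phi(\Sigma)=\sqrt{\det\Sigma}\,\Big(\Gamma(\Sigma)-\frac{2\alpha_*}{d}\Big).\tag{8}
$$

**Proposition 1.** *Let $\pi$ be any probability density. Then $\Phi$ is real analytic and, for every symmetric matrix $B$,*

$$
\frac{d}{dr}\Phi\big(S(I+rB)S\big)\Big|_{r=0}=\sqrt{\det\Sigma}\;\operatorname{tr}\big(B\,h(\Sigma)\big).
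$$

*Moreover, $\Phi$ attains its maximum, so an equilibrium exists.*

**Uniqueness.** For log-concave targets, the Gaussian (B)-theorem of Cordero-Erausquelin et al. (2004) gives a concavity property of $\log\Gamma$. The link between (B)-inequalities and uniqueness of extremal ellipsoids is known in convex geometry (Artstein-Avidan and Katzin, 2018). Here the volume of the ellipsoid is also unknown.

**Proposition 2.** *If $\pi$ is log-concave, there is exactly one equilibrium $\Sigma_*$.*

## 4. Convergence Analysis without Eigenvalue Constraints

### 4.1 Main results

Assumption A is in force from now on. The initialization enters only through

$$
\ell_0=\|\log\Sigma_0\|_{\rm op}+V(X_0).
$$

**Theorem 1 (Stability).** *There is $C=C(M,\alpha_*,\gamma)$ with the following property. Let $n_0\ge C(d+\bar\eta)^{10/\gamma}$ be an integer. With probability at least $1-\exp(-n_0^{\gamma/10})$,*

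$$
C^{-1}\le\operatorname{tr}\Sigma_n\le C\qquad\text{and}\qquad\operatorname{tr}\Sigma_n^{-1}\le Cd^3\tag{9}
$$

*hold simultaneously for all $n$ such that $t_n\ge Cd^2(\ell_0+d+d\,t_{n_0})$. In particular, almost surely, (9) holds for all large $n$.*

**Theorem 2 (Convergence).** *Each of the following holds almost surely.*

1. *For any given bounded measurable $g$, $\ \frac1n\sum_{k<n}g(X_k)\to\pi(g)$.*
2. *Every limit point of $(\Sigma_n)$ is an equilibrium. In particular, $\mathcal A(\Sigma_n)\to\alpha_*$.*
3. *If $V$ is convex, then $\Sigma_n\to\Sigma_*$.*

If $\gamma<1$ and $1\le\bar\eta\le d$, then $n^{1-\gamma}\le t_n\le dn^{1-\gamma}/(1-\gamma)$. The burn-in in Theorem 1 at confidence $1-\delta$ is then polynomial in $d$, $\ell_0$ and $\log(1/\delta)$.

**Corollary 1 (Sampling).** *Suppose also that $V\in C^2$ and $\nabla^2V\succeq I/M$. Then $P_\Sigma$ has spectral gap at least $c/d^3$ for every $\Sigma$ satisfying (9). If $\gamma<1$ and $1\le\bar\eta\le d$, there is a polynomial $\mathsf p$, depending only on $M,\alpha_*,\gamma$, such that for $\delta\in(0,1)$,*

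$$
\|\mathrm{Law}(X_n)-\pi\|_{\rm TV}\le\delta\qquad\text{for all }n\ge\mathsf p(d,\ell_0,1/\delta).
$$

The proof replaces averages under $\pi$ by averages under all measures $f^2\pi$, with a penalty proportional to $\mathcal E_\Sigma(f)$. Step 1 shows that such penalized bounds control trajectories without any spectral gap. Step 2 proves them for the drift of $\Sigma$. Step 3 combines them into a Lyapunov function.

### 4.2 Step 1: From Dirichlet-form inequalities to trajectories

Call a measurable $w:\mathbb R^d\to[-\frac12,\frac12]$ *admissible for $\Sigma$* if $w\le p_\Sigma$ everywhere and

$$
\int wf^2\,d\pi\le\mathcal E_\Sigma(f)\qquad\text{for all }f\in L^2(\pi).
$$

For continuous $w$, the pointwise condition follows from the integral one. Indeed, $p_\Sigma$ is continuous and $\mathcal E_\Sigma(\mathbf 1_B)\le\int_Bp_\Sigma\,d\pi$ for every ball $B$.

The next lemma is a Feynman–Kac bound in the style of Lezaud (1998) and Wu (2000). We arrange it so that a deterministic start costs only a difference of potentials, uniformly in $\Sigma$.

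**Lemma 1.** *Let $w$ be admissible for $\Sigma$, and let $(Y_k)$ be a $P_\Sigma$-chain started at any point. For $N\ge1$,*

$$
\mathbb E\,e^{J_w/4}\le(3N)^d,\qquad\text{where}\quad J_w=\sum_{k=0}^{N-1}w(Y_k)+V(Y_N)-V(Y_0).
$$

To apply it to RAM, consider a window $[n,n+N]$ with $\tau:=N\eta_{n+1}\le1/16$, and condition on $\mathcal F_n$. Write $\Sigma=\Sigma_n$ and

$$
A_k=S^{-1}\Sigma_kS^{-1},\qquad\theta_k=\frac{S^{-1}Z_k}{|S^{-1}Z_k|},\qquad\Xi=\sum_{k=n+1}^{n+N}(\alpha_k-\alpha_*)\theta_k\theta_k^\top .
$$

Let $\mathbb P^{\rm ad}$ be the conditional law of $(Z_k,X_k)_{n<k\le n+N}$. Let $\mathbb P^{\rm fr}$ be its law when all increments are drawn from $\mathcal N(0,\Sigma)$ instead. Under $\mathbb P^{\rm fr}$, the $k$-th term of $\Xi$ has conditional mean $H_\Sigma(X_{k-1})$.

**Lemma 2.** *Throughout the window $\|A_k-I\|_F\le2\tau$, and*

$$
\|A_{n+N}-I-\eta_{n+1}\Xi\|_F\le\tau(2\tau+N/n).\tag{10}
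$$

*The ratio $d\mathbb P^{\rm ad}/d\mathbb P^{\rm fr}$ has second moment at most $e^{4N\tau^2}$ under $\mathbb P^{\rm fr}$. Hence, for every event $B$,*

$$
\mathbb P^{\rm ad}(B)\le e^{2N\tau^2}\,\mathbb P^{\rm fr}(B)^{1/2}.\tag{11}
$$

### 4.3 Step 2: Drift inequalities for a fixed covariance

After a rotation, take $\Sigma$ diagonal. Fix $f$ with $\|f\|=1$, let $\mu$ be as in (6), and write $\mathcal E=\mathcal E_\Sigma(f)$. Under $f^2\pi$, the relative drift of the $i$-th eigenvalue is proportional to

$$
y_i=d\int (H_\Sigma)_{ii}\,f^2\,d\pi=d\,\mathbb E\big[\bar a_f(SU)\,\theta_i^2\big]-\alpha_* ,
$$

where, in this step, $\theta_i$ denotes a coordinate of $\theta$.

**Lemma 3.** *There are a number $\beta_0$ independent of $i$ and a function $k$ with $\frac13e^{-t/2}\le k(t)\le\min\{1,1/t\}$ such that*

$$
y_i=\beta_0-\alpha_*-\beta_i+r_i,\qquad\beta_i=\int\zeta_i^2\,k(|\zeta|^2)\,\mu(d\zeta),\qquad0\le r_i\le d\,\mathcal E .
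$$

All directions thus receive a common push, and direction $i$ is held back by $\beta_i\ge0$. The next lemma shows that $\beta_i$ is small when $\lambda_i$ and $\mathcal E$ are small. Collapsed directions therefore gain on the others.

**Lemma 4.** *Let $\operatorname{tr}\Sigma\le T$.*

*(a) For every $z$, $\ e_f(z)\le C_T(1+|S^{-1}z|^2)\,\mathcal E$.*

*(b) For every diagonal $0\preceq D\preceq I$,*

$$
m(D):=\int\min\{1,\zeta^\top D\zeta\}\,d\mu\le C_T\Big(\sqrt{\operatorname{tr}(D\Sigma)}+\sqrt{(1+\operatorname{tr}D)\,\mathcal E}\Big).\tag{12}
$$

*(c) With a constant independent of $T$, $\ \mathbb E\,a_f(SU)\le C(\operatorname{tr}\Sigma)^{-1/4}$.*

We track two statistics of $\Sigma$, whose gradients in whitened coordinates are $-Q$ and $R$:

$$
u=\log\operatorname{tr}\Sigma^{-1},\qquad v=\log\operatorname{tr}\Sigma,\qquad Q=\frac{\Sigma^{-1}}{\operatorname{tr}\Sigma^{-1}},\qquad R=\frac{\Sigma}{\operatorname{tr}\Sigma}.
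$$

**Proposition 3.** *There are constants $v_-<v_+$, $c_0\in(0,1]$ and $C_0\ge52$, depending only on $M$ and $\alpha_*$, and numbers $\varepsilon=c/d\in(0,1)$ and $u_+=\log(Cd^3)\ge0$, such that*

$$
\int\operatorname{tr}(GH_\Sigma)\,f^2\,d\pi\le-\frac{c_0}{d^2}\|f\|^2+C_0\,d\,\mathcal E_\Sigma(f)\qquad\text{for all }f\in L^2(\pi)\tag{13}
$$

*in each of the following cases:*

*(i) $v\le v_-+1$ and $G=-R$;*

*(ii) $v\ge v_+-1$ and $G\in\{R,\ 2R-Q\}$;*

*(iii) $v\le v_++1$, $u\ge u_+-1$ and $G=(1-\varepsilon)R-Q$.*

### 4.4 Step 3: A joint Lyapunov function along the trajectory

The four matrices in Proposition 3 are the gradients of the four pieces of

$$
\Psi(\Sigma)=\max\big\{v_--v,\ \ v-v_+,\ \ u-u_++(1-\varepsilon)(v-v_+),\ \ u-u_++2(v-v_+)\big\}.\tag{14}
$$

The condition $\Psi\le3$ implies (9). By Steps 1 and 2, a large value of $\Psi$ can fail to decrease only if $V(X_n)$ drops. Following the form of the joint Lyapunov functions of Andrieu et al. (2015), we set

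$$
W_n=\Psi(\Sigma_n)+C_0\,d\,\eta_{n+1}V(X_n).
$$

When $\Psi$ is small, we use the classical drift function $\pi^{-1/2}$ (Jarner and Hansen, 2000).

**Lemma 5.** *For every $\Sigma$, $\ P_\Sigma e^{V/2}\le\frac54e^{V/2}$. If $\operatorname{tr}\Sigma\le T$, then*

$$
P_\Sigma e^{V/2}\le\tfrac34e^{V/2}+\exp(C_T\operatorname{tr}\Sigma^{-1}).
$$

**Proposition 4.** *Let $n\ge C(d+\bar\eta)^{10/\gamma}$, $N=\lceil n^{\gamma/2}\rceil$ and $\tau=N\eta_{n+1}$. Then $\tau\le1/16$ and*

$$
\mathbb P\Big(W_{n+N}>\max\big\{W_n-c\tau/d^2,\ 2\big\}\ \Big|\ \mathcal F_n\Big)\le\exp(-2n^{\gamma/10}).
$$

Theorem 1 follows from a union bound over consecutive windows. Once $\Sigma_n$ is confined to a compact set, Step 1 also justifies averaging under $\pi$, and Section 3 identifies the limit.

## 5. Conclusion and Perspectives

For smooth targets that are strongly convex at large scales, RAM needs no projection or regularization. It is stable, it is consistent, and it converges to its unique equilibrium when the target is log-concave.

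Our stability theorem does not cover heavy tails, which were one motivation for RAM, nor hard boundaries or non-Gaussian proposals. The dependence of our constants on $M$ is at least exponential. We have not optimized the powers of $d$: the optimal scaling $\Sigma\asymp I/d$ would give $d^2$ in (9), where we obtain $d^3$.

## Appendix A. Proofs of Section 3

We use the following small-ball bound. For $r>0$,

$$
\mathbb P(|SU|\le r)\le e\,\mathbb E\,e^{-|SU|^2/r^2}=e\prod_i(1+2\lambda_i/r^2)^{-1/2}\le\frac{2r}{\sqrt{\operatorname{tr}\Sigma}}.\tag{15}
$$

### A.1 Proof of Proposition 1

Let $\rho(t)=\int_0^1s^{-1}e^{-t/(2s)}ds$. For $t>0$ this equals $\int_{t/2}^\infty e^{-s}s^{-1}ds$, so $t\rho'(t)=-e^{-t/2}$. By Fubini's theorem,

$$
\Phi(\Sigma)=\varphi_I(0)\int(a(z)-\alpha_*)\,\rho(z^\top\Sigma^{-1}z)\,dz .
$$

The function $\rho$ is holomorphic on $\{\operatorname{Re}t>0\}$ and satisfies $|\rho(t)|\le\rho(\operatorname{Re}t)$. Also, $\rho(r|z|^2)$ is integrable in $z$ for every $r>0$. The integral is therefore holomorphic in $\Sigma^{-1}$ on the complex symmetric matrices with positive definite real part. This proves analyticity and allows differentiation under the integral sign.

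For $z=Sx$, the derivative of $\rho(x^\top(I+rB)^{-1}x)$ at $r=0$ is $e^{-|x|^2/2}\,x^\top Bx/|x|^2$. Since $dz=\sqrt{\det\Sigma}\,dx$, the gradient formula follows.

The function $a$ is continuous, equals $1$ at the origin and vanishes at infinity. Hence $\Gamma(\Sigma)\to2/d$ as $\Sigma\to0$, and (15) gives $\Gamma(\Sigma)\to0$ as $\operatorname{tr}\Sigma\to\infty$. Thus $\Phi$ is positive somewhere and negative when the trace is large. Moreover $\Phi\le\frac2d\sqrt{\det\Sigma}$. For small $r>0$, the set $\{\Phi\ge r\}$ is consequently a nonempty compact subset of the positive definite cone, and $\Phi$ attains its maximum there. ∎

### A.2 Proof of Proposition 2

The strong Gaussian (B)-theorem (Cordero-Erausquelin et al., 2004) states that, for a symmetric convex set $K\subset\mathbb R^p$, the standard Gaussian measure of $e^{\operatorname{diag}(t)}K$ is a log-concave function of $t\in\mathbb R^p$.

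**Log-concavity of $\Gamma$.** Fix an invertible matrix $B$ and let $\Sigma(t)=Be^{\operatorname{diag}(t)}B^\top$ for $t\in\mathbb R^d$. The function $(x,z)\mapsto\min\{\pi(x),\pi(x+z)\}$ is log-concave. By Prékopa's theorem, $a=e^{-\phi}$ with $\phi:\mathbb R^d\to[0,\infty]$ even and convex. Consider the symmetric convex set

$$
K=\{(x,x')\in\mathbb R^d\times\mathbb R^j:\ |x'|\le r(1-\phi(Bx)/j)\}.
$$

With $U'\sim\mathcal N(0,I_j)$ independent of $U$, the (B)-theorem shows that

$$
t\mapsto\frac{\mathbb P\big((e^{\operatorname{diag}(t)/2}U,U')\in K\big)}{\mathbb P(|U'|\le r)}
$$

is log-concave. As $r\to0$, this ratio tends to $\mathbb E\,(1-\phi(Be^{\operatorname{diag}(t)/2}U)/j)_+^j$. As $j\to\infty$, the latter tends to $\mathcal A(\Sigma(t))$, which is therefore log-concave in $t$. By Prékopa's theorem, so is

$$
\Gamma(\Sigma(t))=\int_{-\infty}^0e^{ds/2}\mathcal A\big(\Sigma(t+s\mathbf 1)\big)\,\mathrm{d}s .
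$$

Let $g(t)=\log\Gamma(\Sigma(t))$. Since $a$ is nonincreasing along rays, $\sum_i\partial_ig\le0$.

**Comparison of two equilibria.** Two distinct equilibria can be written as $\Sigma(0)$ and $\Sigma(t)$ for some $B$ and $t\ne0$. After exchanging them if necessary, $\sigma:=\sum_it_i\ge0$. By (8), at an equilibrium,

$$
\nabla g=-\kappa\mathbf 1,\qquad\kappa=\frac12\Big(1-\frac{2\alpha_*}{d}e^{-g}\Big),
$$

and $\kappa\ge0$. Let $\kappa_0,\kappa_1$ be the values of $\kappa$ at $0$ and $t$. Concavity gives

$$
g(0)-\kappa_1\sigma\le g(t)\le g(0)-\kappa_0\sigma .
$$

The right inequality implies $g(t)\le g(0)$, hence $\kappa_1\le\kappa_0$. Both inequalities are therefore equalities, and $g$ is affine on the segment $[0,t]$.

By analyticity, $r\mapsto g(rt)$ is affine on $\mathbb R$. It is bounded above by $\log(2/d)$, so it is constant. But $\operatorname{tr}\Sigma(rt)\to\infty$ in at least one direction, where $\Gamma\to0$. This is a contradiction. ∎

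## Appendix B. Proofs of Section 4.2

### B.1 Proof of Lemma 1

Write $P=P_\Sigma$ and $x=Y_0$, and let $L$ be multiplication by $e^{w/2}$. Since $0\preceq P\preceq I$ on $L^2(\pi)$, admissibility gives

$$
\|PLf\|^2\le\langle Lf,PLf\rangle=\|Lf\|^2-\mathcal E_\Sigma(Lf)\le\int(1-w)e^wf^2\,d\pi\le\|f\|^2 .
$$

The adjoint $LP$ is thus a contraction as well. Define

$$
F(y)=\Big(\frac{\pi(x)}{\pi(y)}\Big)^{1/2}\exp\Big(-\frac{|S^{-1}(y-x)|^2}{4N^2}\Big),\qquad \Omega=\frac{|S^{-1}(Y_N-x)|^2}{4N^2}.
$$

Then $\|F\|^2=\pi(x)/\varphi_{N^2\Sigma}(0)$ and $e^{J_w/2-\Omega}=F(Y_N)\prod_{k<N}e^{w(Y_k)/2}$.

We split the expectation of this product according to the first accepted move. The condition $w\le p_\Sigma$ implies $e^{w(x)/2}(1-p_\Sigma(x))\le1$. Paths with no accepted move thus contribute at most $1$. Paths whose first accepted move is at step $j$ contribute at most

$$
e^{1/4}\int\varphi_\Sigma(y-x)\,\alpha(x,y-x)\,\big((LP)^{N-j}F\big)(y)\,dy .
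$$

Since $\alpha(x,y-x)^2\le\pi(y)/\pi(x)$,

$$
\int\frac{\varphi_\Sigma(y-x)^2\,\alpha(x,y-x)^2}{\pi(y)}\,dy\le\frac{\varphi_{2\Sigma}(0)}{\pi(x)} .\tag{16}
$$

By Cauchy–Schwarz, each of these $N$ contributions is at most $e^{1/4}(\varphi_{2\Sigma}(0)/\varphi_{N^2\Sigma}(0))^{1/2}\le2N^{d/2}$. Hence $\mathbb E\,e^{J_w/2-\Omega}\le3N^{2d}$.

If $SU_1,\dots,SU_N$ are the proposed increments, then $\Omega\le\frac1N\sum_k|U_k|^2/4$. Convexity gives $\mathbb E\,e^\Omega\le2^{d/2}$. Applying Cauchy–Schwarz once more,

$$
\mathbb E\,e^{J_w/4}\le(3N^{2d}2^{d/2})^{1/2}\le(3N)^d .\qquad∎
$$

### B.2 Proof of Lemma 2

In whitened coordinates, (1) reads

$$
A_k-A_{k-1}=\eta_k(\alpha_k-\alpha_*)\frac{\theta_k\theta_k^\top}{\theta_k^\top A_{k-1}^{-1}\theta_k}.
$$

By (2), $A_k\preceq e^\tau I\preceq2I$. Each increment therefore has Frobenius norm at most $2\eta_k$, and $\|A_k-I\|_F\le2\tau$. It follows that $1/(\theta_k^\top A_{k-1}^{-1}\theta_k)\in[1-2\tau,1+2\tau]$. Together with $\eta_k/\eta_{n+1}\in[1-N/n,1]$, this gives (10).

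The acceptance rule is the same under both laws. The likelihood ratio is thus $\prod_k\varphi_{\Sigma_{k-1}}(Z_k)/\varphi_\Sigma(Z_k)$, where $\Sigma_{k-1}$ is the function of the past defined by (1). Let $1+s_i$ be the eigenvalues of $A_{k-1}$. Under $\mathbb P^{\rm fr}$, the conditional second moment of the $k$-th factor is

$$
\prod_i(1-s_i^2)^{-1/2}\le e^{\sum_is_i^2}\le e^{4\tau^2}.
$$

Iterating proves the moment bound, and (11) follows from Cauchy–Schwarz. ∎

## Appendix C. Proofs of Section 4.3

### C.1 Proof of Lemma 3

Use $|U|^{-2}=\int_0^\infty e^{-t|U|^2}dt$, compute the Gaussian integral, and substitute $s=1/(1+2t)$. This gives

$$
d\,\mathbb E\big[\cos(\zeta^\top U)\,\theta_i^2\big]=\int_0^1(1-s\zeta_i^2)\,e^{-s|\zeta|^2/2}\,\nu(\mathrm ds),
$$

where $\nu$ is the probability measure on $(0,1)$ with density $\frac d2s^{d/2-1}$. Integrate against $\mu$ and use $\bar a_f=a_f+e_f$. The identity holds with

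$$
\beta_0=\iint e^{-s|\zeta|^2/2}\,\nu(\mathrm ds)\,\mu(d\zeta),\qquad k(t)=\int se^{-st/2}\,\nu(\mathrm ds),\qquad r_i=d\,\mathbb E[e_f(SU)\theta_i^2].
$$

Clearly $0\le r_i\le d\,\mathcal E$ and $k\le1$. The bound $tk(t)\le1$ follows from $ste^{-st/2}\le2/e$. Finally, $\nu$ has mean $d/(d+2)\ge1/3$, so $k(t)\ge e^{-t/2}/3$. ∎

### C.2 Proof of Lemma 4

**Part (a).** First suppose that $b=S^{-1}z$ has $|b|\le1$. Set

$$
\omega(x,y)=\min\{\varphi_\Sigma(y-x),\varphi_\Sigma(y-x-z)\}\,\min\{\pi(x),\pi(x+z),\pi(y)\}.
$$

Substitute $y=x+SU$. The symmetry of $U$, (4) and Jensen's inequality give

$$
\frac{\int\omega(x,y)\,dy}{\min\{\pi(x),\pi(x+z)\}}\ge\mathbb E\big[e^{-|b^\top U|-1/2}\alpha(x,SU)\big]\ge\tfrac12e^{-3/2-MT/2}.
$$

Now integrate

$$
(f(x+z)-f(x))^2\le2(f(x)-f(y))^2+2(f(x+z)-f(y))^2
$$

against $\omega$. The right side contributes at most $8\mathcal E$, so $e_f(z)\le C_T\mathcal E$.

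For general $z\neq0$, split $[x,x+z]$ into $j=\lceil|S^{-1}z|\rceil$ equal pieces. By (3), the density on this segment is at least $e^{-M}\min\{\pi(x),\pi(x+z)\}$. Cauchy–Schwarz gives $e_f(z)\le e^Mj^2e_f(z/j)$, which proves (a).

**Part (b).** Write $\Delta_\pm=\Delta(x,\pm z)$. We have $\min\{\pi(x),\pi(x+z)\}=\sqrt{\pi(x)\pi(x+z)}\,e^{-|\Delta_+|/2}$. The arithmetic–geometric mean inequality, applied to $f\sqrt\pi$, yields

$$
a_f(z)\le\frac12\int\big(e^{-|\Delta_+|/2}+e^{-|\Delta_-|/2}\big)f^2\,d\pi .\tag{17}
$$

Let $\psi(t)=\min\{1,e^{-t}\}-e^{-|t|/2}$. Subtracting (17) from (5),

$$
2e_f(z)\ge\int\big(\psi(\Delta_+)+\psi(\Delta_-)\big)f^2\,d\pi .
$$

The function $\psi$ is $\frac12$-Lipschitz, and it is nonnegative and nonincreasing on $(-\infty,0]$. It also satisfies $\psi(t)+\psi(-t)=(1-e^{-|t|/2})^2$.

Put $\Lambda=\max\{\Delta_+,\Delta_-,0\}$. If $\Lambda>0$, one of $\Delta_\pm$ equals $\Lambda$ and the other is at most $-\Lambda+M|z|^2$. Therefore

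$$
\psi(\Delta_+)+\psi(\Delta_-)\ge(1-e^{-\Lambda/2})^2-M|z|^2/2,
$$

and this also holds when $\Lambda=0$. Since $1-\alpha(x,\pm z)\le2(1-e^{-\Lambda/2})$, Cauchy–Schwarz gives

$$
1-\bar a_f(z)\le2\big(2e_f(z)+M|z|^2/2\big)^{1/2}.
$$

Now $a_f=\bar a_f-e_f$ and $e_f\le2\bar a_f\le2$. With part (a),

$$
1-a_f(z)\le C_T\big(|z|+(1+|S^{-1}z|)\sqrt{\mathcal E}\big).
$$

Take $z=SD^{1/2}U$ and average. By (6), the left side becomes $\int(1-e^{-\zeta^\top D\zeta/2})\,d\mu\ge m(D)/3$. This proves (12).

**Part (c).** By (6), $\mathbb E\,a_f(sSU)=\int e^{-s^2|\zeta|^2/2}d\mu$ is nonincreasing in $s\ge0$. Averaging over $s\in[0,1]$ and using (17),

$$
\mathbb E\,a_f(SU)\le\sup_x\ \mathbb E\int_0^1e^{-|\Delta(x,sSU)|/2}\,\mathrm ds .
$$

Fix $x$ and $z\ne0$. Let $I_K=\{s\in[0,1]:|\Delta(x,sz)|\le K\}$, a compact set containing $0$, and let $\bar s=\max I_K$. For $s\in I_K$, inequality (3) on the segment $[x,x+\bar sz]$ gives

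$$
s(\bar s-s)|z|^2\le M(2K+M).
$$

Hence $I_K$ has measure at most $2\sqrt{M(2K+M)}/|z|$. Integrating against $\frac12e^{-K/2}dK$,

$$
\int_0^1e^{-|\Delta(x,sz)|/2}\,\mathrm ds\le\min\{1,C/|z|\}.
$$

Apply (15) with $r=(\operatorname{tr}\Sigma)^{1/4}$ to conclude. ∎

### C.3 Proof of Proposition 3

Take $\|f\|=1$ and $\Sigma$ diagonal, and write $G_i,Q_i,R_i$ for diagonal entries. The left side of (13) is $\frac1d\sum_iG_iy_i$. It is at most $3/d$, because $|y_i|\le1$.

It suffices to find $c_*,c_0\in(0,1]$ such that

$$
\mathcal E\le c_*/d^2\quad\Longrightarrow\quad\sum_iG_iy_i\le-c_0/d .
$$

Indeed, (13) then holds for all $f$ with $C_0=\max\{52,4/c_*\}$. We assume $\mathcal E\le c_*/d^2$ and choose $c_*$ last.

Let $\bar a=\mathbb E\,\bar a_f(SU)=\mathbb E\,a_f(SU)+\mathcal E$. Since $0\le\bar a_f\le1$ and $\mathbb E\,\theta_i^4\le3/d^2$, Cauchy–Schwarz gives

$$
1-\sqrt{3(1-\bar a)}\le y_i+\alpha_*\le\sqrt{3\bar a}.\tag{18}
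$$

**Case (ii).** By Lemma 4(c), we can take $v_+$ so large, and $c_*$ so small, that $\sqrt{3\bar a}\le\alpha_*/4$. Then $-\alpha_*\le y_i\le-3\alpha_*/4$ for all $i$. Both choices of $G$ give $\sum_iG_iy_i\le-\alpha_*/2$.

From now on, Lemma 4 is applied with $T=e^{v_++1}$. Put $c_1=(1-\alpha_*)^2/12$. By (6), $1-\bar a\le m(I)$. Thus (18) shows that

$$
m(I)\le c_1\quad\Longrightarrow\quad y_i\ge(1-\alpha_*)/2\ \text{ for all }i.\tag{19}
$$

**Case (i).** By (12), $m(I)\le C(\sqrt{\operatorname{tr}\Sigma}+\sqrt{c_*})$. This is at most $c_1$ when $v_-<v_+$ is sufficiently negative and $c_*$ is small. Then (19) gives $-\sum_iR_iy_i\le-(1-\alpha_*)/2$.

**Case (iii).** Since $\operatorname{tr}Q=\operatorname{tr}R=1$, the common term in Lemma 3 cancels in $\sum_i(R_i-Q_i)y_i$. Therefore

$$
\sum_iG_iy_i\le\Big(\sum_iQ_i\beta_i+d\,\mathcal E\Big)-\Big(\sum_iR_i\beta_i+\varepsilon\sum_iR_iy_i\Big).\tag{20}
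$$

We first show that the second bracket is at least $\varepsilon(1-\alpha_*)/2$ for a suitable $\varepsilon=c/d$. If $m(I)\le c_1$, this follows from (19) for any $\varepsilon>0$.

Suppose $m(I)>c_1$. For $\delta\in(0,1)$, let $\Pi$ project onto the coordinates with $\lambda_i\le\delta/d$, so that $\operatorname{tr}(\Pi\Sigma)\le\delta$. By (12),

$$
m(\Pi)+m(\delta I)\le C(\sqrt\delta+\sqrt{c_*}).
$$

Fix $\delta$ with $C\sqrt\delta\le c_1/4$, and require $C\sqrt{c_*}\le c_1/4$. Pointwise,

$$
\min\{1,|\zeta|^2\}\le\min\{1,\zeta^\top\Pi\zeta\}+\min\{1,\delta|\zeta|^2\}+\zeta^\top(I-\Pi)\zeta\;\mathbf 1_{\{|\zeta|^2<1/\delta\}}.
$$

The last term thus has $\mu$-integral at least $c_1/2$. By the lower bound on $k$,

$$
\sum_{i:\lambda_i>\delta/d}\beta_i\ge\frac{c_1}6e^{-1/(2\delta)}.
$$

Each of these coordinates has $R_i\ge\delta/(dT)$. Hence $\sum_iR_i\beta_i\ge c_2/d$ for a constant $c_2\in(0,1]$ independent of $c_*$. Set $\varepsilon=c_2/(2d)$. As $|y_i|\le1$, the second bracket in (20) is at least $\varepsilon$.

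For the first bracket, the upper bound on $k$ and (12) give

$$
\sum_iQ_i\beta_i+d\,\mathcal E\le m(Q)+d\,\mathcal E\le C\Big(\sqrt{\frac d{\operatorname{tr}\Sigma^{-1}}}+\frac{\sqrt{c_*}}d\Big).
$$

Take $u_+=\log(C'd^3)$ with $C'$ large, and finally take $c_*$ small. The last bound is then at most $\varepsilon(1-\alpha_*)/4$. By (20), $\sum_iG_iy_i\le-\varepsilon(1-\alpha_*)/4$, which has the required form. ∎

## Appendix D. Proofs of Section 4.4 and of the Main Results

### D.1 Proof of Lemma 5

With $\psi$ as in Appendix C.2, a direct computation gives

$$
P_\Sigma e^{V/2}(x)=e^{V(x)/2}\big(1-\mathbb E\,\psi(\Delta(x,SU))\big).
$$

Since $\psi\ge-1/4$, the first claim follows.

We next show that $V\le C(1+|\nabla V|^2)$. Let $x_*$ minimize $V$, and let $r=|x-x_*|$. If $r\le1$, then $V(x)\le M/2$. Otherwise, (3) with $t=1/2$ gives $r^2\le2M(V(x)+2M)$. Smoothness and (3) with $t=1/r$ give

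$$
V(x)-|\nabla V(x)|-M/2\le V\big(x+(x_*-x)/r\big)\le V(x)-V(x)/r+M .
$$

Thus $V(x)\le r(|\nabla V(x)|+3M/2)$. Combining this with the bound on $r$ proves the inequality.

Write $\Delta(x,SU)=\sigma\xi+\xi'$, where $\xi$ is standard normal, $\mathbb E|\xi'|\le MT/2$, and

$$
\sigma^2=\nabla V(x)^\top\Sigma\,\nabla V(x)\ge|\nabla V(x)|^2/\operatorname{tr}\Sigma^{-1}.
$$

Outside an event of probability $C_T/\sqrt\sigma$, we have $|\xi'|\le\sqrt\sigma$ and $|\sigma\xi|\ge2\sqrt\sigma$. Then $\Delta$ has the sign of $\xi$ and $|\Delta|\ge\sqrt\sigma$. Since $\psi(t)\ge\mathbf 1_{\{t\le0\}}-e^{-|t|/2}$, it follows that $\mathbb E\,\psi(\Delta)\ge1/4$ once $\sigma$ exceeds a constant depending on $M$ and $T$.

Because $\operatorname{tr}\Sigma^{-1}\ge1/T$, this holds whenever $V(x)\ge C_T\operatorname{tr}\Sigma^{-1}$. For the remaining $x$, use the first claim. ∎

### D.2 Proof of Proposition 4

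Given any constant $K$, a large enough $C$ in the hypothesis ensures $n^{\gamma/2}\ge K(d+\bar\eta)^5$. Then

$$
N\ge Kd^5,\qquad\tau\le\frac2{Kd^4},\qquad\frac Nn\le\frac2{Kd^5},\qquad\frac N{d^4}\ge K^{4/5}n^{\gamma/10}.\tag{21}
$$

We take $K$ large in terms of the constants already fixed. Write $\eta=\eta_{n+1}$ and $\Sigma=\Sigma_n$. By Lemma 2, $u$ and $v$ change by at most $4\tau$ during the window, so $\Psi$ changes by at most $12\tau\le3/4$. Since $V\ge0$ and the step sizes are nonincreasing,

$$
W_{n+N}\le\Psi(\Sigma_{n+N})+C_0d\,\eta V(X_{n+N}).
$$

In each of two cases, we prove the desired bound outside an event of $\mathbb P^{\rm fr}$-probability at most $8e^{-cN/d^4}$. By (11) and (21), such an event has $\mathbb P^{\rm ad}$-probability at most $\exp(-2n^{\gamma/10})$.

**Case 1: $\Psi(\Sigma)>1$.** Consider each of the at most four matrices $G$ to which Proposition 3 applies at $\Sigma$. The continuous function

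$$
w=\frac{\operatorname{tr}(GH_\Sigma)+c_0/d^2}{C_0d}
$$

satisfies $|w|\le4/C_0\le1/2$, and it is admissible by (13). Lemma 1 and (21) give

$$
\mathbb P^{\rm fr}\Big(J_w\ge\frac{c_0N}{4C_0d^3}\Big)\le(3N)^d\exp\Big(-\frac{c_0N}{16C_0d^3}\Big)\le e^{-cN/d^3}.
$$

Since $\|G\|_{\rm op}\le2$, the Azuma–Hoeffding inequality gives

$$
\mathbb P^{\rm fr}\Big(\operatorname{tr}(G\Xi)-\sum_{k=n}^{n+N-1}\operatorname{tr}(GH_\Sigma(X_k))\ge\frac{c_0N}{4d^2}\Big)\le e^{-cN/d^4}.
$$

Outside these events, for every such $G$,

$$
\operatorname{tr}(G\Xi)\le-\frac{c_0N}{2d^2}+C_0d\,\big(V(X_n)-V(X_{n+N})\big).\tag{22}
$$

Let $L=s_1u+s_2v+\text{const}$ be a piece of (14) that attains the maximum at $\Sigma_{n+N}$, and let $G=s_2R-s_1Q$, with $Q,R$ evaluated at $\Sigma$. This maximum is positive. At time $n+N$ we therefore have:

- $v<v_-$ if $L$ is the first piece;
- $v\ge v_+$ if $L$ is the second or fourth piece;
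- $v\le v_+$ and $u>u_+$ if $L$ is the third piece.

As $u$ and $v$ have moved by less than $1$, Proposition 3 applies to this $G$ at $\Sigma$, and (22) holds for it.

The increments of $u$ and $v$ are $\log\operatorname{tr}(QA_{n+N}^{-1})$ and $\log\operatorname{tr}(RA_{n+N})$. A first-order expansion and (10) yield

$$
\Psi(\Sigma_{n+N})-\Psi(\Sigma)\le L(\Sigma_{n+N})-L(\Sigma)\le\eta\operatorname{tr}(G\Xi)+C\tau(\tau+N/n).
$$

With (21) and (22), we obtain $W_{n+N}\le W_n-c_0\tau/(4d^2)$.

**Case 2: $\Psi(\Sigma)\le1$.** Now $\operatorname{tr}\Sigma\le C$ and $\operatorname{tr}\Sigma^{-1}\le Cd^3$. Let $\bar V=\max\{V(X_n),N\}$. By Lemma 5 and (21),

$$
\mathbb E^{\rm fr}e^{V(X_{n+N})/2}\le(3/4)^Ne^{V(X_n)/2}+4e^{Cd^3}\le2e^{\bar V/2-N/4}.
$$

Thus $V(X_{n+N})\le\bar V-N/4$ outside an event of probability at most $2e^{-N/8}$. If $V(X_n)\ge N$, this gives

$$
W_{n+N}-W_n\le12\tau-C_0d\tau/4\le-\tau .
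$$

Otherwise it gives $W_{n+N}\le1+12\tau+C_0d\tau\le2$. ∎

### D.3 Proof of Theorem 1

Define $N_j=\lceil n_j^{\gamma/2}\rceil$, $n_{j+1}=n_j+N_j$ and $\tau_j=N_j\eta_{n_j+1}$. Note that $\tau_j\ge t_{n_{j+1}}-t_{n_j}$.

By (2) and (14), $\Psi(\Sigma_{n_0})\le C(\|\log\Sigma_0\|_{\rm op}+d+t_{n_0})$. By Lemma 5 and Markov's inequality, $V(X_{n_0})\le V(X_0)+n_0$ outside an event of probability at most $(5/4)^{n_0}e^{-n_0/2}\le e^{-n_0/4}$. Since $n_0\eta_{n_0+1}\le t_{n_0}$ and $d\,\eta_{n_0+1}\le1$, we then have

$$
W_{n_0}\le C(\ell_0+d+d\,t_{n_0}).
$$

Apply Proposition 4 to every window. The total failure probability is at most

$$
e^{-n_0/4}+\sum_{n\ge n_0}\exp(-2n^{\gamma/10})\le\exp(-n_0^{\gamma/10}),
$$

provided the constant in the theorem is large. On the complementary event, induction gives, for all $j$,

$$
W_{n_j}\le\max\big\{2,\ W_{n_0}-c\,(t_{n_j}-t_{n_0})/d^2\big\}.
$$

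Let $t_n\ge Cd^2(\ell_0+d+d\,t_{n_0})$ with $C$ large. Then $n\in[n_j,n_{j+1})$ for some $j\ge0$, and $t_{n_j}\ge t_n-1$. Hence $W_{n_j}\le2$ and $\Psi(\Sigma_n)\le3$, which implies (9). Since $t_n\to\infty$, letting $n_0\to\infty$ proves the almost sure statement. ∎

### D.4 Proof of Theorem 2

Let $\mathcal K$ be the compact set defined by (9). Almost surely, $\Sigma_n\in\mathcal K$ for all large $n$. Fix windows as in Appendix D.3.

**Growth of the potential.** For $m\le n$, Lemma 5 gives

$$
\mathbb E\big[e^{V(X_n)/2};\ \Sigma_k\in\mathcal K\text{ for }m\le k<n\big]\le(3/4)^{n-m}(5/4)^me^{V(X_0)/2}+4e^{Cd^3}.\tag{23}
$$

Apply Markov's inequality and the Borel–Cantelli lemma for each $m$. Almost surely, $V(X_n)\le4\log n$ for all large $n$.

**A uniform spectral gap.** Choose $s>0$ with $sI\preceq\Sigma$ on $\mathcal K$. The kernel $P_{sI}$ is irreducible and aperiodic, compact sets are small for it, and it satisfies the drift condition of Lemma 5. It is therefore geometrically ergodic (Meyn and Tweedie, 2009, Theorem 15.0.1). A geometrically ergodic reversible kernel has an $L^2$ spectral gap (Roberts and Rosenthal, 1997).

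The ratio $\varphi_\Sigma/\varphi_{sI}$ is bounded below uniformly over $\Sigma\in\mathcal K$. Comparing Dirichlet forms, there is $\lambda>0$ with $\mathcal E_\Sigma(f)\ge\lambda\operatorname{Var}_\pi f$ for all $\Sigma\in\mathcal K$.

**Averaging over windows.** Let $|g|\le1$ and $\delta\in(0,1)$. Then

$$
\int(g-\pi(g))f^2\,d\pi\le4\|f\|\sqrt{\operatorname{Var}_\pi f}\le\delta\|f\|^2+\frac4{\delta\lambda}\mathcal E_\Sigma(f).
$$

In view of (4), the function $w=\kappa(g-\pi(g)-\delta)$ is admissible for all $\Sigma\in\mathcal K$, for some $\kappa>0$ independent of $g$. On $\{\Sigma_{n_j}\in\mathcal K\}$, Lemmas 1 and 2 bound the conditional probability of $\{J_w\ge\kappa\delta N_j\}$ by

$$
e^{2N_j\tau_j^2}(3N_j)^{d/2}e^{-\kappa\delta N_j/8}.
$$

This is summable in $j$, because $\tau_j\to0$ and $N_j\ge j^{\gamma/2}$. Almost surely, for all large $j$,

$$
\sum_{k=n_j}^{n_{j+1}-1}(g(X_k)-\pi(g))\le2\delta N_j+V(X_{n_j})/\kappa .
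$$

Apply this to $\pm g$ and let $\delta\to0$ along a sequence. The window averages of $g-\pi(g)$ tend to zero almost surely. Since $N_j/n_j\to0$, claim 1 follows.

The same argument allows $g$ to depend on $\mathcal F_{n_j}$, so it applies to the entries of $H_{\Sigma_{n_j}}$. Azuma–Hoeffding and (11) show likewise that the martingale part of $\Xi$ is $o(N_j)$ almost surely. Hence $\Xi/N_j-h(\Sigma_{n_j})\to0$. By (10) and Proposition 1,

$$
\Phi(\Sigma_{n_{j+1}})-\Phi(\Sigma_{n_j})=\tau_j\Big(\sqrt{\det\Sigma_{n_j}}\,\|h(\Sigma_{n_j})\|_F^2+o(1)\Big).\tag{24}
$$

**Identification of the limit.** We use a standard stochastic approximation argument (Benaïm, 1999). By Sard's theorem, the values of $\Phi$ at equilibria in $\mathcal K$ form a compact null set.

Suppose $\Phi(\Sigma_{n_j})$ does not converge. Then some nontrivial closed interval strictly between its lower and upper limits avoids this set. By (24), the sequence eventually increases whenever it lies in that interval. Its increments tend to zero, so eventually it cannot cross the interval downward, a contradiction. Thus $\Phi(\Sigma_{n_j})$ converges.

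Suppose now that $h(\bar\Sigma)\ne0$ at a limit point $\bar\Sigma$. We have $\|\Sigma_{n_{j+1}}-\Sigma_{n_j}\|_F=O(\tau_j)$ and $\sum_j\tau_j=\infty$. After each sufficiently close and late visit to $\bar\Sigma$, the sequence therefore stays in a region where $\|h\|_F$ is bounded below, over windows whose $\tau_j$ add up to at least a fixed positive amount. By (24), $\Phi$ then increases by a fixed amount infinitely often, which contradicts its convergence.

Since $\Sigma_n$ changes by $o(1)$ within a window, claim 2 follows. Claim 3 follows from claim 2, compactness of $\mathcal K$ and Proposition 2. ∎

### D.5 Proof of Corollary 1

**Spectral gap.** Andrieu et al. (2024, Theorem 1) show that if $V\in C^2$ and $mI\preceq\nabla^2V\preceq LI$, then $P_{I/(Ld)}$ has spectral gap at least a universal constant times $m/(Ld)$. Combining this with Lemma 4(a), for $\Sigma\in\mathcal K$,

$$
\operatorname{Var}_\pi f\le Cd\;\mathbb E\,e_f\big(U/\sqrt{Md}\big)\le C(d+\operatorname{tr}\Sigma^{-1})\,\mathcal E_\Sigma(f)\le Cd^3\,\mathcal E_\Sigma(f).
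$$

**Total variation.** By Theorem 1, there is $m$, polynomial in $(d,\ell_0,1/\delta)$, such that $\Sigma_k\in\mathcal K$ for all $k\ge m$ with probability at least $1-\delta$. For $n\ge2m+2V(X_0)$, the right side of (23) is at most $5e^{Cd^3}$. Hence, with probability at least $1-2\delta$,

$$
\Sigma_n\in\mathcal K\qquad\text{and}\qquad V(X_n)\le Cd^3+2\log(1/\delta).
$$

Condition on such a state and consider the frozen chain. By (4), it accepts a move within $C\log(2/\delta)$ steps with probability at least $1-\delta$. We have $\int e^{-V}\le e^{Cd}$ and $\det\Sigma_n\ge(c/d^3)^d$. By (4) and (16), the first accepted point therefore has a density with respect to $\pi$ whose $L^2(\pi)$ norm is at most $e^{Cd^3}/\delta$.

The kernel is positive and has gap at least $c/d^3$. After $N=\lceil Cd^3(d^3+\log(1/\delta))\rceil$ steps, the frozen chain is thus within $2\delta$ of $\pi$ in total variation.

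By Lemma 2, $\|\mathbb P^{\rm ad}-\mathbb P^{\rm fr}\|_{\rm TV}\le(e^{4N^3\eta_{n+1}^2}-1)^{1/2}$ whenever $N\eta_{n+1}\le1/16$. Since $\eta_{n+1}\le dn^{-\gamma}$, this condition holds and the bound is at most $\delta$ once $n$ exceeds a polynomial in $(d,1/\delta)$. Altogether, $\|\mathrm{Law}(X_{n+N})-\pi\|_{\rm TV}\le5\delta$. Replacing $\delta$ by $\delta/5$ completes the proof. ∎
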